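# The Price of Memorizing the Training Set in Personalized Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

`kNN-Per` personalizes a federated model by mixing it with a local $k$-nearest neighbours predictor built on the model's representation. The algorithm stores the samples on which the model was trained, whereas its generalization bound was proved for a fresh datastore. We determine the cost of this reuse for binary classification with $N$ samples per client, under the Lipschitz assumption of the original analysis.

First, the bound fails under reuse. With representations of dimension $O(\log(1/\varepsilon))$, every hypothesis can have risk at most $\varepsilon$ on every client while every empirical risk minimizer gives one client a 1-NN risk of at least $1-\varepsilon$.

Second, suppose that training has at most $e^B$ possible outputs on any double sample. For uniform neighbour weights and the absolute loss, the worst-case cost of reuse, averaged over $G$ clients and apart from the usual kNN bias, has order $\sqrt\beta$, where
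$$\beta=\frac{B}{GN}\min\Big\{\tau_p,\frac Nk\Big\}$$
and $\tau_p$ is the strict kissing number of the representation space. The constants are universal. The lower bound requires $\beta$ and $k/N$ to be below a constant. For this class of training rules, adding a term of order $\beta^{2/3}$ repairs the original inequality, and the exponent $2/3$ is optimal.

## 1. Introduction

Clients in federated learning often hold little data, so personalization methods tend to use each sample twice: first to train a shared model, then to adapt it. In `kNN-Per` (Marfoq et al., 2022), a client embeds its training set with the shared model and stores the embeddings with their labels. It then interpolates the shared model with a nearest neighbours predictor on this datastore.

Marfoq et al. bound the risk of the resulting predictor. Their appendix explains that, to simplify the analysis, half of each local dataset trains the model and the other half fills the datastore. We ask whether the guarantee extends to the algorithm they describe and run, which has no such split.

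One might expect reuse to cost no more than the generalization gap of the shared model, which is already in the bound. It can cost much more. A stored point can be a *hub*, retrieved by far more than its share of the queries. If training turns a few mislabelled points into hubs, the shared model hardly changes, but the datastore spreads the wrong labels over most of the input space.

We prove three results for binary classification, in the setting of Sec. 3.

1. **The split cannot be removed.** Without it, the bound is false for every empirical risk minimizer, even with zero discrepancy between clients and a fixed representation dimension (Theorem 5.1).
2. **Reuse costs $\Theta(\sqrt\beta)$ in the worst case** over training rules of capacity $B$, when $\beta$ and $k/N$ are below a constant (Theorems 4.1 and 5.2). The upper bound holds for every $k$, including $k=1$.
3. **The missing term has order $\lambda\beta^{2/3}$** for the same class of rules, where $\lambda$ is the interpolation weight (Corollary 4.2 and Sec. 5.2).

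Sec. 2 reviews earlier work and Sec. 3 fixes the setting. Upper bounds are in Sec. 4, lower bounds in Sec. 5, and proofs in Appendix A.

## 2. Related Work

### 2.1 Personalized Federated Learning

Mansour et al. (2020) analyse model interpolation and use label discrepancy to measure heterogeneity. Chen et al. (2023) give minimax bounds for personalization with smooth, strongly convex losses. Neither covers a local predictor whose metric is fitted to the labels it stores. The closest work is that of Marfoq et al. (2022), whose assumptions we keep. Using the training set as a datastore is also standard in nearest neighbour language models (Khandelwal et al., 2020).

### 2.2 Nearest Neighbours on Learned Representations

The theorem of Cover and Hart (1967) concerns a fixed metric, and Rimanic et al. (2020) give rates over a given feature transformation. Devroye et al. (1996, Ch. 26) study data-dependent metrics. Hatko (2015) proves consistency for random norms independent of the sample, and splits the sample when labels are used to choose the distance. Göring et al. (2026) certify kNN decoders on learned representations with held-out folds.

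Two standard arguments can accommodate reuse. Uniform convergence over the neighbourhoods of $e^B$ representations costs at least $\sqrt{B/k}$, which is vacuous for $k=1$. The bounded-difference argument of Devroye et al. (1996, Ch. 11), combined with a union bound, gives a term linear in a cone-covering number that is at least $\tau_p$. We obtain the dependence $\sqrt{\min\{\tau_p,N/k\}}$ and prove that it is optimal. We know of no earlier matching bounds for this problem.

### 2.3 Hubs and Proof Techniques

Radovanović et al. (2010) documented hubs in high-dimensional data. Bounds on how often a point can be a neighbour go back to Stone (1977); see Miller et al. (1997) for the form with the kissing number. Our distance estimate is a classical packing argument (see Biau and Devroye, 2015).

We also use the paired double sample and consistent tie-breaking as in Steinke and Zakynthinou (2020), and a selection inequality in the style of Russo and Zou (2016). To handle overlapping neighbourhoods we use the inequality of Finner (1992), in the spirit of the read-$k$ tail bound of Gavinsky et al. (2015).

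## 3. `kNN-Per` without Sample Splitting

There are $M$ clients. Client $m$ holds a set $\mathcal S_m$ of $N$ i.i.d. samples from a distribution $\mathcal D_m$ on $\mathcal X\times\{0,1\}$, independently of the other clients. Write $\eta_m(x)=\mathcal D_m(y=1\mid x)$, let $\mathcal S$ be the whole dataset, and let $n=MN$.

Each hypothesis $h$ in a class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ comes with a representation $\phi_h:\mathcal X\to\mathbb R^p$. A deterministic training rule maps $\mathcal S$ to $h_{\mathcal S}\in\mathcal H$. It is an *ERM* if it minimizes the number of errors on $\mathcal S$. We assume measurability throughout.

For $1\le k\le N$, let $f_m(x)$ be the mean label of the $k$ points of $\mathcal S_m$ whose images under $\phi_{h_{\mathcal S}}$ are closest to that of $x$ in Euclidean distance. The personalized model is
$$h_{m,\lambda}=\lambda f_m+(1-\lambda)h_{\mathcal S}.$$
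For $k=1$ this is the predictor in the theorem of Marfoq et al. For $k>1$ we use uniform weights in place of their kernel.

**Distance ties.** Each stored point and each query receives an independent standard Gaussian vector $\zeta$, which the training rule does not see. We compare distances between the points $\phi(x)+\delta\zeta$ in the limit $\delta\downarrow0$. The squared distances are quadratics in $\delta$ whose leading coefficients are almost surely distinct. Hence, on a finite set, they are strictly ordered in the same way for all small $\delta$, and this order refines the unperturbed one. Expected risks include this randomness.

**Loss.** We use $\mathcal L_m(f)=\mathbb E_{\mathcal D_m}|f(x)-y|$. Marfoq et al. allow any convex loss with values in $[0,1]$ that agrees with the 0–1 loss on binary predictions. The absolute loss is the largest of these, so our upper bounds on risk apply to all of them. Let $\mathcal L_m^*=\min_{h\in\mathcal H}\mathcal L_m(h)$, and define the label discrepancy
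$$\operatorname{disc}_m=\sup_{h\in\mathcal H}\Big|\mathcal L_m(h)-\frac1M\sum_{m'}\mathcal L_{m'}(h)\Big|.$$

## 4. Generalization Bounds

The first two assumptions are those of Marfoq et al.

**Assumption 1 (Bounded representation).** Every $\phi_h$ takes values in $[0,1]^p$.

**Assumption 2 (Lipschitz posterior).** There are $\gamma_1,\gamma_2>0$ such that, for every output $h$ of the training rule, every $m$ and all $x,x'$,
$$|\eta_m(x)-\eta_m(x')|\le\Gamma_m(h)\,\|\phi_h(x)-\phi_h(x')\|,\qquad \Gamma_m(h)=\gamma_1+\gamma_2\big(\mathcal L_m(h)-\mathcal L_m^*\big).$$

For $k=1$, ERM over a class of VC dimension $d\le n$, and a *split* sample, Marfoq et al. (2022, Thm. 4.1) prove
$$\mathbb E\,\mathcal L_m(h_{m,\lambda})\le(1+\lambda)\mathcal L_m^*+c(1-\lambda)\Delta_m+c\lambda(1+\Delta_m)\frac{\sqrt p}{N^{1/(p+1)}}.\tag{1}$$
Here $\Delta_m=\operatorname{disc}_m+\sqrt{d\log(en/d)/n}$, and $c$ depends only on $\gamma_1,\gamma_2$.

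Under reuse, we must also limit how much the representation can learn about the sample.

**Assumption 3 (Capacity $B\ge1$).** For every set $Z$ of at most $2n$ inputs, the training rule has at most $e^B$ distinct outputs on datasets whose inputs all lie in $Z$.

**Remark 1.** Assumption 3 holds for any rule if $|\mathcal H|\le e^B$. It holds with $B=d\log(2en/d)$ for an ERM that breaks ties by a fixed well-ordering of $\mathcal H$, which we call a *fixed-order ERM*. Indeed, among hypotheses that agree on $Z$, only the first can be returned, so Sauer's lemma applies.

**Remark 2.** VC dimension cannot replace Assumption 3. Let all clients have uniform inputs on $[T]$ and independent Bernoulli$(q)$ labels. For each $A\subseteq[T]$, let $h_A$ be the indicator of its own extra point of probability zero, and let $\phi_{h_A}=\mathbf 1_A$. Then $d=p=1$ and every hypothesis minimizes the empirical risk. Return $h_A$, with $A$ the set of sampled inputs labelled 0. As $T\to\infty$, a query retrieves label 1 whenever its client has a positive sample. The 1-NN risk is then close to 1 if $1/N\ll q\ll1$.

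Let $\tau_p$ be the largest number of unit vectors in $\mathbb R^p$ with pairwise distances greater than 1. We have $\tau_1=2$ and
$$e^{p/8}\le\tau_p\le3^p.$$
The upper bound is a volume comparison. For the lower bound, the $60^\circ$ caps around a maximal family cover the sphere, and each has measure at most $e^{-p/8}$.

Fix a group $J$ of $G$ clients, and write $\operatorname{avg}$ for the average over $m\in J$. Define
$$\kappa=\min\Big\{\tau_p,\frac Nk\Big\},\qquad \beta=\frac{\kappa B}{GN},\qquad R=\operatorname{avg}\,\mathbb E_{\mathcal D_m}\big[2\eta_m(1-\eta_m)\big],$$
$$\mathcal E=\operatorname{avg}\big(\mathbb E\,\mathcal L_m(h_{\mathcal S})-\mathcal L_m^*\big),\qquad A=(\gamma_1+\gamma_2\mathcal E)\sqrt p\,\Big(\frac kN\Big)^{1/p}.$$
The quantity $R$ is the Cover–Hart limit, and $A$ is the usual bias term. If each $\eta_m$ is constant, $R$ is exactly the expected risk with a fresh datastore.

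**Theorem 4.1.** *There is a universal constant $C$ such that, under Assumptions 1–3 and if $\beta\le1$,*
$$\big|\operatorname{avg}\mathbb E\,\mathcal L_m(f_m)-R\big|\le C\Big(\sqrt{R\beta}+\beta\log\frac e\beta+A\Big),\tag{2}$$
$$\operatorname{avg}\mathbb E\,|f_m(x)-\eta_m(x)|\le\frac1{2\sqrt k}+C\big(\sqrt\beta+A\big).\tag{3}$$

The right side of (2) is $O(\sqrt\beta+A)$. By the plug-in inequality, twice the right side of (3) bounds the average excess of the majority vote over the Bayes risk.

**Corollary 4.2.** *Under Assumptions 1–3, for every $\lambda\in[0,1]$ and a universal constant $C$,*
$$\operatorname{avg}\mathbb E\,\mathcal L_m(h_{m,\lambda})\le(1+\lambda)\operatorname{avg}\mathcal L_m^*+(1-\lambda)\mathcal E+C\lambda A+C\lambda\beta^{2/3}.\tag{4}$$

For an ERM, Lemma A.1 of Marfoq et al., applied to the full sample, gives $\mathcal E=O(\operatorname{avg}\Delta_m)$. With $G=k=1$, inequality (4) therefore recovers (1) without splitting, with exponent $1/p$ in place of $1/(p+1)$ and one new term.

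## 5. Lower Bounds

In both theorems below the labels are independent of the inputs. Assumption 2 therefore holds for arbitrarily small $\gamma_1,\gamma_2$, and the bias term plays no role.

### 5.1 Failure of the Original Bound

**Theorem 5.1.** *Let $k=1$, $M\ge1$ and $0<\varepsilon<1/2$. Suppose that the positive integers $N,d,p$ satisfy*
$$\frac4\varepsilon\log\frac4\varepsilon\le\frac Nd\le\frac{\varepsilon\tau_p}4.$$
*There is an instance satisfying Assumptions 1 and 2, with a finite class of VC dimension $d$, such that:*

- *all hypotheses have the same risk on all clients, and this risk is at most $\varepsilon$;*
- *every ERM gives $\mathbb E\,\mathcal L_1(f_1)\ge1-\varepsilon$.*

Put $s=\lceil(4/\varepsilon)\log(4/\varepsilon)\rceil$. For every $N\ge s$, the theorem applies with $d=\lfloor N/s\rfloor$ and the fixed dimension $p=\lceil8\log(8s/\varepsilon)\rceil$.

Now take $\varepsilon=1/10$ and $\lambda=1/2$, and let $N,M\to\infty$. The discrepancy is zero and $d/n\to0$, so the right side of (1) is at most $0.15+o(1)$. Under reuse, the left side is at least $0.45$. No constant depending on $\gamma_1,\gamma_2,p,\lambda$ can therefore extend (1) to the unsplit algorithm.

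The theorem also applies with $d=1$ and $p=\lceil8\log(4N/\varepsilon)\rceil$. In that case a single mislabelled point is responsible for the failure.

### 5.2 Optimality of the New Terms

**Theorem 5.2.** *There are universal constants $c,C>0$ with the following property. Let $p,k,B$ be positive integers, $N\ge Ck$, $1\le G\le M$ and $0<q\le1/4$, and suppose that $\beta\le cq$. There are an instance and an ERM satisfying Assumptions 1–3, with $|\mathcal H|=2^B$, all $\eta_m\equiv q$ and all discrepancies zero, such that the clients in $J$ are identically distributed and*
$$\mathbb E\,\mathcal L_m(f_m)\ge2q(1-q)+c\sqrt{q\beta}\qquad\text{for all }m\in J.\tag{5}$$
*Either one of the following can be required in addition:*

*(a) for $q=1/4$, the rule is a fixed-order ERM and $\mathcal H$ has VC dimension $B$;*

*(b) for any $q$ as above, every hypothesis attains the Bayes risk $q$, and the ERM breaks ties using the data.*

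**The cost of reuse.** Here $R=2q(1-q)$. Part (a) shows that the worst-case order $\sqrt\beta$ in (2) is exact. Part (b) shows that the dependence on $R$ is also exact once $R$ exceeds a constant multiple of $\beta\log^2(e/\beta)$.

**The exponent $2/3$.** For small $\beta$, apply (b) with $q=(c^2\beta/16)^{1/3}$, so that $c\sqrt{q\beta}=4q^2$. The absolute loss is affine in $\lambda$, so
$$\mathbb E\,\mathcal L_m(h_{m,\lambda})\ge(1+\lambda)\mathcal L_m^*+2\lambda q^2=(1+\lambda)\mathcal L_m^*+c'\lambda\beta^{2/3}.$$
Since $\mathcal E=0$ and $A$ is arbitrarily small, the last term of (4) cannot be improved.

**Effect of the dimension.** Take $G=M$ and a fixed-order ERM. In the range of Theorem 5.2, the worst-case cost lies between constant multiples of $\sqrt{\kappa d/n}$ and $\sqrt{\kappa d\log(2en/d)/n}$, even for identically distributed clients. Retrieval thus multiplies the usual generalization gap by $\sqrt\kappa$. Once $p\ge8\log(N/k)$, we have $\beta=B/(Mk)$. The effective sample size is then $Mk$ rather than $MN$.

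**Effect on individual clients.** For $G=1$, the lower bound does not depend on $M$. A large federation protects the average client, but it need not protect a given client, even one with zero discrepancy.

## 6. Conclusion

Sample splitting is necessary for the published guarantee of `kNN-Per`. Without it, the worst-case cost is determined by the capacity of the training rule and by the largest possible size of a hub.

These results do not contradict the experiments of Marfoq et al., where $\lambda$ is validated and may be set to zero. We do not know whether gradient training produces the hubs used in our examples. It also remains open whether the exponent $2/3$ can be improved for fixed-order ERMs, since our lower bound for that exponent breaks ties using the data.

## A. Proofs

Throughout, $\nu=GN$, and $C$ denotes universal constants that may change from line to line. The lemmas are proved in Sec. A.5.

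### A.1 Proof of Theorem 4.1

We group the queries by how far they must search in a double sample to find $k$ stored points. Within a group, no label has much influence. Groups with long searches are small.

**Double sample.** For each $m\in J$, draw $N$ pairs of independent inputs with their tie-breaking vectors. In each pair, a fair coin makes one point *stored* and the other a *ghost*. Then draw the labels of the stored points, which form $\mathcal S_m$. Each ghost is an independent query.

Let $\mathcal Z$ consist of these $2\nu$ points and the datasets of the clients outside $J$. It includes neither the coins nor the labels in $J$. By Assumption 3, $h_{\mathcal S}$ belongs to a list $\mathcal F$ that is determined by $\mathcal Z$ and has size at most $e^B$.

Fix $h\in\mathcal F$. For a point $u$, order the other $2N-1$ points of its client by their distance from $u$ under $\phi_h$. Let $\mathcal N_u(K)$ be the first $\min\{K,2N-1\}$ of them, and let $r_u(K)$ be the unperturbed distance to the last of these.

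Put $K_j=2^{j+2}k$, and let $\ell$ be the least integer with $2^\ell\ge4\log(e/\beta)$. Then
$$\ell+1\le2^\ell\le8\log(e/\beta).$$
For $0\le j\le\ell$, let $U_j$ be the set of ghosts for which $j$ is the least index such that $\mathcal N_u(K_j)$ contains at least $k$ stored points. Let $U_\infty$ contain the remaining ghosts. These objects depend on $h$. Unless $h$ is explicitly fixed, they are evaluated at $h=h_{\mathcal S}$.

Let $g_u(h)\in[0,1]$ be weights determined by $\mathcal Z$ and $h$, and put $\epsilon_j=4e^{-2^j/8}$. Then
$$\frac1\nu\mathbb E\sum_{u\in U_j}g_u\le32\beta+\frac{\epsilon_j}\nu\,\mathbb E\sum_ug_u,\tag{6}$$
where the last sum is over all $2\nu$ points. For $j\ge1$ this follows from Lemma A.3 with $K=K_{j-1}$. For $j=0$ it holds because $\epsilon_0\ge1$. The same lemma, with $K=K_\ell$ and $g_u=1$, gives
$$\mathbb E|U_\infty|/\nu\le32\beta+8\beta/e\le35\beta.\tag{7}$$

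For a point $u$ of client $m$, write $\eta_u=\eta_m(u)$ and $V_u=\eta_u(1-\eta_u)$. For a stored point $v$, write $\xi_v=y_v-\eta_v$. For a ghost $u$, let $\mathrm{nn}(u)$ be its $k$ stored neighbours, and set
$$b_u=\frac1k\sum_{v\in\mathrm{nn}(u)}|\eta_v-\eta_u|,\qquad \bar\xi_u=\frac1k\sum_{v\in\mathrm{nn}(u)}\xi_v.$$
The conditional loss at $u$ is $2V_u+(1-2\eta_u)(f_m(u)-\eta_u)$, and $|f_m(u)-\eta_u-\bar\xi_u|\le b_u$. Together with (7), this gives
$$\big|\operatorname{avg}\mathbb E\,\mathcal L_m(f_m)-R\big|\le35\beta+\sum_{j=0}^\ell\big(\bar b_j+|X_j|\big),\tag{8}$$
where
$$\bar b_j=\frac1\nu\mathbb E\sum_{u\in U_j}b_u,\qquad X_j=\frac1\nu\mathbb E\sum_{u\in U_j}(1-2\eta_u)\bar\xi_u.$$

**Bias.** For $u\in U_j$, Assumption 2 gives $b_u\le g_u:=\min\{1,\Gamma_m(h)r_u(K_j)\}$. By Lemma A.2(b), $\nu^{-1}\mathbb E\sum_ug_u\le2^{j+4}A$. Thus (6) yields
$$\sum_{j=0}^\ell\bar b_j\le32(\ell+1)\beta+A\sum_{j\ge0}2^{j+4}\epsilon_j\le C\Big(\beta\log\frac e\beta+A\Big).\tag{9}$$

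**Label noise.** Condition on $\mathcal Z$ and the coins, and fix $h\in\mathcal F$ and $j$. For each stored point $v$, define
$$w_v=\frac1k\sum_{u\in U_j:\,v\in\mathrm{nn}(u)}1,\qquad a_v=\frac1k\sum_{u\in U_j:\,v\in\mathrm{nn}(u)}(1-2\eta_u).$$
For fixed $h$, these numbers do not depend on the labels. Lemma A.2(a) gives
$$|a_v|\le w_v\le W_j:=2^{j+2}\kappa.$$

The $\xi_v$ are independent, and $\mathbb Ee^{s\xi_v}\le e^{s^2V_v}$ for $|s|\le1$. For $0<\theta\le1$ and either sign, the variable
$$F_h=\pm\frac\theta{W_j}\sum_va_v\xi_v-\frac{\theta^2}{W_j}\sum_vw_vV_v$$
therefore satisfies $\mathbb Ee^{F_h}\le1$. Apply Lemma A.1 and remove the conditioning to obtain
$$|X_j|\le\frac{2^{j+2}\beta}\theta+\frac\theta\nu\,\mathbb E\sum_vw_vV_v.$$

The map $t\mapsto t(1-t)$ is 1-Lipschitz on $[0,1]$, so $\sum_vw_vV_v\le\sum_{u\in U_j}(V_u+b_u)$. Also $\nu^{-1}\mathbb E\sum_uV_u=R$. By (6),
$$|X_j|\le\frac{2^{j+2}\beta}\theta+\theta\epsilon_jR+32\beta+\bar b_j.\tag{10}$$
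Choose $\theta=\min\{1,4^j\sqrt{\beta/R}\}$, with $\theta=1$ if $R=0$. Then $1/\theta\le1+4^{-j}\sqrt{R/\beta}$, and
$$\sum_{j=0}^\ell|X_j|\le2^{\ell+3}\beta+\Big(8+\sum_{j\ge0}4^j\epsilon_j\Big)\sqrt{R\beta}+32(\ell+1)\beta+\sum_{j=0}^\ell\bar b_j.$$
With (8) and (9), this proves (2).

**Proof of (3).** Under the same conditioning, fix $h$ and let $\Psi_j=\sum_{u\in U_j}|\bar\xi_u|$. Its mean is at most $|U_j|/(2\sqrt k)$. Changing $y_v$ changes it by at most $w_v$, and $\sum_vw_v^2\le W_j|U_j|$.

The bounded-difference inequality gives $\mathbb Ee^{s(\Psi_j-\mathbb E\Psi_j)}\le e^{s^2W_j|U_j|/8}$. Lemma A.1, with $s=\theta/W_j$, then yields
$$\frac{\mathbb E\Psi_j}\nu\le\frac{\mathbb E|U_j|}{2\nu\sqrt k}+\frac{2^{j+2}\beta}\theta+\theta\,\frac{\mathbb E|U_j|}\nu.$$
By (6), the last term is at most $32\beta+2\theta\epsilon_j$. Sum over $j$ as after (10), with 2 in place of $R$, and use $\sum_j|U_j|\le\nu$. Adding (7) and (9), and using $\beta\log(e/\beta)\le2\sqrt\beta$, proves (3). ∎

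### A.2 Proof of Corollary 4.2

Let $L\le\operatorname{avg}\mathcal L_m^*$ be the average Bayes risk. Jensen's inequality gives $R\le2L-2L^2$. Young's inequality gives $C\sqrt{2L\beta}\le2L^2+C'\beta^{2/3}$ for a universal $C'$. For $\beta\le1$, we also have $\beta\log(e/\beta)\le3\beta^{2/3}$. Hence (2) implies
$$\operatorname{avg}\mathbb E\,\mathcal L_m(f_m)\le2L+C(A+\beta^{2/3}).$$
This inequality is trivial for $\beta>1$. To finish, use $\mathcal L_m(h_{m,\lambda})=\lambda\mathcal L_m(f_m)+(1-\lambda)\mathcal L_m(h_{\mathcal S})$. ∎

### A.3 Proof of Theorem 5.1

**Instance.** Put $\tau=\tau_p$, $T=\lceil N^2/\varepsilon\rceil$, $q=\varepsilon/4$ and $a=1/(\tau T)$. Let
$$\mathcal X=([d]\times[\tau]\times[T])\cup\{x^0,x^1\},$$
and call the first coordinate the *cluster*. Client 1 has uniform inputs on the product. Every other client draws $x^1$ with probability $a$ and $x^0$ otherwise. All labels are independent Bernoulli$(q)$.

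The class consists of all functions that equal 1 at $x^1$ and at exactly one point of each cluster, and 0 elsewhere. Its VC dimension is $d$. Every hypothesis has risk $q+(1-2q)a\le\varepsilon$ on every client.

Choose unit vectors $v_1,\dots,v_\tau$ at pairwise distances greater than 1, and distinct points $z_1,\dots,z_d$ in the interior of the cube. Choose $r>0$ so small that the balls of radius $r$ around these points lie in the cube and are more than $r$ apart. Set
$$\phi_h(g,s,t)=\begin{cases}z_g&\text{if }h(g,s,t)=1,\\ z_g+rv_s&\text{otherwise.}\end{cases}$$
The images of $x^0$ and $x^1$ are arbitrary.

**Risk.** Draw a query $(g,s,t)$ from client 1. Each of the following events has probability at most $\varepsilon/4$:

1. two inputs in $\mathcal S_1$ coincide, which has probability at most $N^2/(2d\tau T)$;
2. cluster $g$ has no positive sample, which has probability at most $e^{-qN/d}$;
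3. some sample shares the coordinates $(g,s)$, which has probability at most $N/(d\tau)$;
4. the query has label 1.

Suppose that none occurs. The empirical risk separates over clusters, so every ERM selects a positive sample in cluster $g$. That sample is embedded at $z_g$, and the query at $z_g+rv_s$. Every other stored point is at distance greater than $r$ from the query. The prediction is therefore 1, while the label is 0. ∎

### A.4 Proof of Theorem 5.2

Each bit of the trained model chooses which of two sets of inputs become hubs. The other set is sent to a location that is rarely retrieved. We compute the resulting bias through pivotal labels, as in the Margulis–Russo formula.

We use the following local limit theorem, due to Platonov (see Pitman, 1997). If $V$ is a sum of independent Bernoulli variables and has variance $\varsigma^2>0$, then for every integer $v$,
$$\Big|\mathbb P(V=v)-\frac1\varsigma\,\varphi\Big(\frac{v-\mathbb EV}\varsigma\Big)\Big|\le\frac C{\varsigma^2},\tag{11}$$
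where $\varphi$ is the standard normal density and $C$ is universal.

**Distributions.** Let $\alpha\in(0,1]$ and an integer $\rho\ge1024$ be universal constants, to be fixed at the end. Assume $N\ge\rho k$, and put
$$t=\lfloor\kappa\rfloor,\qquad D=t+\rho+\alpha,\qquad Q=\Big\lceil\frac{16N}{kD}\Big\rceil,\qquad \omega=\frac1{QD}.$$
Since $D\le16N/k$, we have
$$k/32\le N\omega\le k/16.\tag{12}$$

The input distribution of the clients in $J$ has $Q$ clusters. Each cluster contains:

- $t$ *satellite* inputs, of mass $\omega$ each;
- one *reservoir* input, of mass $\rho\omega$;
- $2B$ *candidate* inputs, of mass $\alpha\omega/(2B)$ each, indexed by a block $j\in[B]$ and a sign $s\in\{\pm1\}$.

The total mass of the candidates is $a=\alpha/D$. Clients outside $J$ draw an extra input $x^1$ with probability $a/2$, and an extra input $x^0$ otherwise. All labels are independent Bernoulli$(q)$.

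**Representations.** Choose centres $z_1,\dots,z_Q$ in the interior of the cube, with distinct positive pairwise distances. Choose unit vectors $v_1,\dots,v_t$ at pairwise distances greater than 1.

For $\sigma\in\{\pm1\}^B$, the map $\phi_\sigma$ sends the satellites of cluster $g$ to $z_g+rv_1,\dots,z_g+rv_t$, and its reservoir to $z_g$. A candidate $(j,s)$ with $s=\sigma_j$ is a *hub* and is sent to $z_g$. The other candidates are *exiles* and are sent to $z_g+4rv_1$. The images of the extra inputs are arbitrary.

Take $r$ so small that all images lie in the cube and that, seen from any point of cluster $g$, the clusters are strictly ordered by the distances of their centres from $z_g$.

**Training rule.** Set $\sigma_j=+1$ if
$$\sum_{\text{sampled candidates }i\text{ in block }j}s_i(y_i-\vartheta)\ge0,\tag{13}$$
and $\sigma_j=-1$ otherwise.

For (a), take $\vartheta=1/2$, and let $h_\sigma$ be the indicator of the hubs and $x^1$. Then (13) is the ERM that breaks ties lexicographically, with $+1$ first. The VC dimension is $B$, and every risk equals $q+(1-2q)a/2$.

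For (b), take $\vartheta=q$, and let $h_\sigma$ be the indicator of its own extra point of probability zero. Every risk equals $q$. Almost surely all hypotheses have the same empirical risk, so (13) is an ERM.

In both cases, Assumptions 1–3 hold and all discrepancies vanish.

**Pivotal labels.** Fix $m\in J$. Let $w_i$ be $1/k$ times the probability that sample $i$ of client $m$ is retrieved, taken over the query and all tie-breaking vectors. It is a function of the inputs and $\sigma$, and $\sum_iw_i=1$. Thus
$$\mathbb E\,\mathcal L_m(f_m)-2q(1-q)=(1-2q)\sum_{i=1}^N\mathbb E[w_i(y_i-q)].\tag{14}$$

Given all inputs and all other labels, the $i$-th term has mean
$$q(1-q)\big(w_i|_{y_i=1}-w_i|_{y_i=0}\big).$$
This vanishes unless $i$ is a candidate whose label changes the outcome of (13). We then call $i$ *pivotal*. A pivotal sample is a hub when $y_i=1$ and an exile when $y_i=0$.

From now on, condition on $i$ being a candidate. Its cluster $g_i$ is uniform and is independent of its block, its sign and the other inputs. Let $P$ be the probability that $i$ is pivotal, given all inputs.

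Let $n'$ be the number of other sampled candidates in its block, and let $\Sigma$ be the sum of their signs. With $\mu=\nu a/B$, we have $n'\sim\mathrm{Bin}(\nu-1,\mu/\nu)$. Since $\kappa\le D\le(\rho+2)\kappa$,
$$\frac\alpha{(\rho+2)\beta}\le\mu\le\frac1\beta.\tag{15}$$
Once $\alpha$ and $\rho$ are fixed, the hypothesis $\beta\le cq$ therefore makes $q\mu$ larger than any prescribed constant, provided $c$ is small enough.

Remove sample $i$ from the sum in (13). Given the inputs, the remainder has mean $(q-\vartheta)\Sigma$. Up to an additive constant, it is a sum $V$ of independent Bernoulli variables, with variance $\varsigma^2=q(1-q)n'$. Sample $i$ is pivotal exactly when the remainder lies in a certain half-open interval of length 1 inside $[-1,1]$. Hence $P=\mathbb P(V=v_0)$ for one integer $v_0$ with
$$|v_0-\mathbb EV|\le1+|q-\vartheta|\,|\Sigma|.$$

By (11) and $P\le1$, we have $P^2\le C/(q(1+n'))$. Since $\mathbb E[1/(1+n')]\le1/\mu$,
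$$(\mathbb EP^2)^{1/2}\le C_1/\sqrt{q\mu}.\tag{16}$$

For a lower bound, let $\mathcal G_1$ be the event that $\mu/2\le n'\le2\mu$ and $|\Sigma|\le4\sqrt\mu$. For large $\mu$, Chebyshev's inequality gives $\mathbb P(\mathcal G_1)\ge7/8$. On this event, $3q\mu/8\le\varsigma^2\le2q\mu$. In both cases (a) and (b), it follows that $|v_0-\mathbb EV|\le4\varsigma$ when $q\mu$ is large. Then (11) gives
$$P\ge2c_1/\sqrt{q\mu}\quad\text{on }\mathcal G_1.\tag{17}$$
The constants $c_1,C_1>0$ do not depend on $\alpha$ or $\rho$.

**Weight of a hub.** Among the samples of client $m$ in cluster $g_i$, let $O$ count the satellite samples and let $Y$ count the others, including $i$. By (12),
$$\mathbb EO\le tk/16,\qquad \mathbb E(Y-1)\le(\rho+1)k/16.$$
By Markov's inequality, the event $\mathcal G_2=\{O\le tk/2,\ Y\le\rho k\}$ has probability at least $3/4$.

Suppose that $\mathcal G_2$ holds and that $i$ is a hub. A query at a satellite of $g_i$ with $o$ stored samples retrieves those first, and then samples at the centre. Samples at the centre have exchangeable tie-breaking vectors, so the query retrieves $i$ with probability at least $(k-o)/(\rho k)$. Likewise, a query at the reservoir of $g_i$ retrieves $i$ with probability at least $1/\rho$. Therefore
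$$w_i\ge\frac\omega k\Big(\frac{tk-O}{\rho k}+1\Big)\ge w_0:=\frac\omega k\Big(1+\frac t{2\rho}\Big).$$
Since $\mathbb P(\mathcal G_1\cap\mathcal G_2)\ge1/2$, inequality (17) gives
$$\mathbb E[P\,w_0\mathbf 1_{\mathcal G_2}]\ge c_1w_0/\sqrt{q\mu}.\tag{18}$$

**Weight of an exile.** For a cluster $g$, rank the clusters $0,1,\dots,Q-1$ by distance from $g$, and let $\iota(g)$ be the rank of $g_i$. Let $\Theta_{g,\iota}$ be the event that the first $\max\{\iota,1\}$ clusters in this order together contain fewer than $k$ reservoir samples of client $m$.

This count is binomial with mean at least $\max\{\iota,1\}\rho k/64$. With $\pi=e^{-\rho/1024}\le1/2$, the Chernoff bound gives
$$\mathbb P(\Theta_{g,\iota})\le\pi^{2\max\{\iota,1\}}.$$

Suppose that $i$ is an exile, and consider a query in cluster $g$ that is not a candidate of cluster $g_i$. All reservoirs counted in $\Theta_{g,\iota(g)}$ are strictly closer to the query than $i$ is. The query can therefore retrieve $i$ only on that event. Consequently, for every $\sigma$ that makes $i$ an exile,
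$$w_i\le\widehat w:=\frac{\alpha\omega}k+\frac{D\omega}k\sum_g\mathbf 1_{\Theta_{g,\iota(g)}}.$$

For each $g$, the rank $\iota(g)$ is uniform and is independent of $P$ and the reservoir counts. Apply Cauchy–Schwarz to each term, and use (16), $\pi+\sum_{\iota\ge1}\pi^\iota\le3\pi$ and $D\le2\rho+t$. We obtain
$$\mathbb E[P\widehat w]\le\frac{C_1}{\sqrt{q\mu}}\cdot\frac\omega k(\alpha+3\pi D)\le\frac{C_1(\alpha+6\rho\pi)\,w_0}{\sqrt{q\mu}}.\tag{19}$$

**Conclusion.** Fix $\alpha$ small and $\rho$ large so that $C_1(\alpha+6\rho\pi)\le c_1/2$. For a pivotal sample,
$$w_i|_{y_i=1}-w_i|_{y_i=0}\ge w_0\mathbf 1_{\mathcal G_2}-\widehat w,$$
and the right side depends only on the inputs. Each sample is a candidate with probability $a$. By (18) and (19), the quantity in (14) is at least
$$(1-2q)\,q(1-q)\,Na\,\frac{c_1w_0}{2\sqrt{q\mu}}.$$
By (12), $Naw_0\ge\alpha/(64\rho)$. By (15), $\mu\le1/\beta$. Since $q\le1/4$, inequality (5) follows for a small enough universal $c$. ∎

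### A.5 Intermediate Lemmas

**Lemma A.1.** *Let $|\mathcal F|\le e^B$, and suppose that $\mathbb Ee^{F_h}\le1$ for every $h\in\mathcal F$. Then $\mathbb EF_{\hat h}\le B$ for every random $\hat h\in\mathcal F$.*

*Proof.* By Jensen's inequality, $\exp(\mathbb EF_{\hat h})\le\mathbb E\sum_he^{F_h}\le e^B$. ∎

The remaining two lemmas use the notation of Sec. A.1.

**Lemma A.2.** *Fix a representation, the $2N$ points of one client, and an integer $K\ge1$.*

*(a) Each point $v$ belongs to $\mathcal N_u(K)$ for at most $\tau_pK$ points $u$. If $K\ge2k$, this number is at most $\kappa K$.*

*(b) $\sum_ur_u(K)\le4N\sqrt p\,(K/N)^{1/p}$.*

*Proof.* For the first claim of (a) and for (b), it suffices to treat $K\le2N-1$.

(a) Work with the perturbed points, for small $\delta$. Among the points $u$ with $v\in\mathcal N_u(K)$, join two if they subtend an angle of at most $60^\circ$ at $v$. If $u$ and $u'$ are joined and $u$ is farther from $v$, the law of cosines gives $\|u-u'\|<\|u-v\|$. So $u$ is joined to at most $K-1$ points that are closer to $v$.

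Greedy colouring in order of increasing distance from $v$ thus uses at most $K$ colours. Within a colour, all angles exceed $60^\circ$, so each colour has at most $\tau_p$ points. For the second claim, the count is also at most $2N\le(N/k)K$.

(b) Consider the open balls with centres $\phi(u)$ and radii $r_u(K)/2$. No point lies in $K+1$ of them. Otherwise, the centre $u$ of the largest would have $K$ other centres at distance less than $r_u(K)$.

Since $r_u(K)\le\sqrt p$, each ball meets the unit cube in volume at least $(r_u(K)/(2\sqrt p))^p$. Hence
$$\sum_u\big(r_u(K)/(2\sqrt p)\big)^p\le K.$$
The power mean inequality gives the claim. ∎

**Lemma A.3.** *Let $K\ge4k$ be an integer, and let $I_u(h)$ indicate that $\mathcal N_u(K)$ contains fewer than $k$ stored points. For any weights $g_u(h)\in[0,1]$ determined by $\mathcal Z$ and $h$,*
$$\mathbb E\sum_ug_u(h_{\mathcal S})I_u(h_{\mathcal S})\le32\kappa B+4e^{-K/16}\,\mathbb E\sum_ug_u(h_{\mathcal S}),$$
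*where the left sum is over ghosts and the right sum is over all $2\nu$ points.*

*Proof.* If $K\ge2N-1$, the left side is zero. Otherwise we bound the larger sum over all points. Condition on $\mathcal Z$ and fix $h\in\mathcal F$.

A pair contained in $\mathcal N_u(K)$ contributes exactly one stored point. Each remaining member contributes an independent fair Bernoulli variable. The number of stored points thus has mean $K/2$, and Hoeffding's inequality gives $\mathbb P(I_u=1)\le e^{-K/8}$. By convexity,
$$\mathbb E\exp\big(Kg_uI_u/16\big)\le1+g_ue^{K/16}e^{-K/8}\le\exp\big(g_ue^{-K/16}\big).$$

We now use the inequality of Finner (1992). Let $\psi_u\ge0$ be functions of independent variables, with each variable an argument of at most $\Lambda\ge1$ of them. Then
$$\mathbb E\prod_u\psi_u^{1/\Lambda}\le\prod_u(\mathbb E\psi_u)^{1/\Lambda}.$$
Each coin concerns two points, so by Lemma A.2(a) it affects at most $\Lambda=2\kappa K$ of the indicators. It follows that
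$$F_h=\frac1\Lambda\sum_ug_u(h)\Big(\frac K{16}I_u(h)-e^{-K/16}\Big)$$
satisfies $\mathbb Ee^{F_h}\le1$. Apply Lemma A.1, multiply by $16\Lambda/K=32\kappa$, and use $16/K\le4$. Averaging over $\mathcal Z$ completes the proof. ∎
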